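# When a Contractive Auto-Encoder Has an Energy: Symmetry, Independence and Renormalization-Group Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

For which data distributions does an optimally trained contractive auto-encoder define an energy function? Alain and Bengio showed that its rescaled residual approaches the score as the penalty vanishes. We study the same non-parametric optimum at positive penalties. We show that the reconstruction is exactly a linear combination of the input and the score if and only if the density solves the fixed-point equation of Polchinski's renormalization group in the local potential approximation. In every dimension $d\ge2$ we construct such densities that are neither spherically symmetric nor products. We then prove a structure theorem for analytic densities in any dimension. If an energy exists at arbitrarily small penalties, the density is an orthogonal product of one-dimensional factors, spherically symmetric factors, and a factor whose Langevin autocorrelation is a finite sum of exponentials. The fixed points are the case of at most two exponentials. For bounded data blurred by Gaussian noise the last factor can be dropped, which gives a complete classification.

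## 1 Introduction

A density can be described through its score, the gradient of its logarithm. To turn an estimated score back into a density, one integrates it along paths. The result is well defined only if the estimate is itself a gradient, in which case it is called *conservative* and is said to have an energy.

Alain and Bengio (2014) showed that an auto-encoder with a small contractive penalty on its reconstruction function $r$ estimates the score through $r(x)-x$. They used path integrals of this field for sampling, and noted that a parametrized $r$ may fail to be conservative. Later work has also treated curl as a consequence of the architecture or of imperfect training.

Here we remove both causes and look at the training criterion itself. *Given unlimited capacity and data, for which densities does the auto-encoder have an energy? For which does it return the true score without any limit being taken?* Independent coordinates and spherical symmetry are the obvious ways to obtain an energy. There turns out to be another family, with neither property, and its defining equation comes from the theory of phase transitions.

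Section 2 describes the optimum at a fixed penalty. Section 3 contains the main results: it identifies the densities whose score is learned exactly, constructs them, and gives the structure of the densities that admit an energy. Section 4 draws the consequences for sampling. All proofs are in the Appendix.

## 2 Contractive Auto-Encoders at a Fixed Penalty

Let $p$ be a smooth positive density on $\mathbb R^d$ with finite second moment, translated to have mean zero. The reconstruction contractive auto-encoder (RCAE) is the minimizer $r_\sigma$ of

$$\mathcal L_\sigma(r)=\int p(x)\left[\|r(x)-x\|^2+\sigma^2\Big\|\frac{\partial r}{\partial x}\Big\|_F^2\right]dx .$$

The optimal denoising auto-encoder is $x+\sigma^2\nabla\log\big(p*\mathcal N(0,\sigma^2I)\big)$ (see Vincent, 2011), so it always has an energy. The RCAE behaves differently. Write

$$\ell=\log p,\qquad s=\nabla\ell,\qquad H=\nabla^2\ell,\qquad L=\Delta+s\cdot\nabla .$$

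The operator $L$ generates the Langevin diffusion of $p$. It acts on vectors and matrices entry by entry, and $Lx=s$.

We say that $p$ has **finitely many rates** $0<\lambda_1<\dots<\lambda_m$ if

$$x=u_1+\dots+u_m,\qquad Lu_j=-\lambda_ju_j,$$

for nonzero vector fields $u_j\in L^2(p)$, which we call the modes. Equivalently, the autocorrelation $\mathbb E[X_0\cdot X_t]$ of the stationary diffusion is a sum of $m$ exponentials. One rate means $s=-\lambda x$, an isotropic Gaussian.

**Proposition 1.**

*(a) We have $r_\sigma=(1-\sigma^2L)^{-1}x$. For every $n$, in the sense of distributions,*
$$r_\sigma=\sum_{k=0}^n\sigma^{2k}L^kx+O(\sigma^{2n+2})\quad\text{as }\sigma\to0 .$$

*(b) If a field $u$ has Jacobian $S$, then $Lu$ has Jacobian $LS+SH$. Moreover $L^2x=\nabla g$ with $g=\Delta\ell+\frac12|\nabla\ell|^2$. With $G=\nabla^2g$, the Jacobian $J_\sigma$ of $r_\sigma$ satisfies, in the same sense,*
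$$J_\sigma-J_\sigma^T=\sigma^6(GH-HG)+O(\sigma^8).$$

*(c) If $Q(L)x=0$ pointwise for a nonzero real polynomial $Q$, then $p$ has finitely many rates, and each satisfies $Q(-\lambda)=0$.*

Curl can therefore first appear at order $\sigma^6$, two terms after the score.

## 3 Exact Scores and Energy Functions

### 3.1 Densities Whose Score Is Learned Exactly

**Theorem 1.** *The following are equivalent.*

1. *For some $\sigma>0$, we have $r_\sigma=\alpha x+\beta\nabla\log p+c$ with scalars $\alpha,\beta$ and a vector $c$.*
2. *The density $p$ has at most two rates.*
3. *After a dilation, $p\propto e^{-|x|^2/2-U(x)}$, where for some $a>2$*
$$\Delta U-x\cdot\nabla U+aU=\tfrac12|\nabla U|^2. \tag{1}$$

*If the rates lie in $\{\lambda_1,\lambda_2\}$, then for every $\sigma>0$*
$$\frac{r_\sigma(x)-x}{\sigma^2}=\kappa\left(\nabla\log p(x)-\sigma^2\lambda_1\lambda_2\,x\right),\qquad \kappa=\frac1{(1+\sigma^2\lambda_1)(1+\sigma^2\lambda_2)}. \tag{2}$$
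*The residual $r_\sigma-x$ is a constant multiple of the score, with no term in $x$, only for isotropic Gaussians.*

Equation (1) is familiar in physics. Put $a=2D/(D-2)$, $U=2v$ and $x=\sqrt{(D-2)/2}\,\varphi$. It becomes

$$\Delta v-|\nabla v|^2+Dv-\tfrac{D-2}{2}\,\varphi\cdot\nabla v=0 .$$

This is the fixed-point equation of the renormalization group of Polchinski (1984) in the local potential approximation, for a field with $d$ components in $D$ space dimensions. The dimension of the data is the number of components. The dimension of space appears as the ratio of the rates, $\lambda_2/\lambda_1=(D+2)/(D-2)$.

### 3.2 Examples in Every Dimension

Gaussians with at most two distinct principal variances satisfy Theorem 1. To find other examples, define on homogeneous polynomials of even degree $n$ the quadratic map

$$\mathcal Q(V)=\frac{\|\nabla^{n/2}V\|^2}{(n/2)!},$$

where the numerator is the sum of the squared entries of the derivative tensor.

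**Theorem 2.** *Let $n\ge4$ be even, and let $\Gamma\subset O(d)$ be a group containing $-I$. Restrict $\mathcal Q$ to $\Gamma$-invariant forms of degree $n$. Suppose that $\mathcal Q(V)=V$, that $1$ is not an eigenvalue of the derivative $\mathcal Q'(V)$, and that $V>0$ away from the origin.*

*Then for all small $\varepsilon>0$, equation (1) with $a=n+\varepsilon$ has a $\Gamma$-invariant real-analytic solution $U_\varepsilon$ on $\mathbb R^d$ that is bounded below. As $\varepsilon\to0$,*
$$U_\varepsilon/\varepsilon\to\tfrac4n\,e^{-\Delta/2}V\quad\text{locally uniformly.}$$

*In particular, for every $d\ge2$ there is a continuum of analytic densities satisfying (2) that are neither spherically symmetric nor products over any nontrivial orthogonal splitting.*

Our examples have the symmetry of a hexagon for $d=2$, of a simplex for $d=4$, and of a cube otherwise.

### 3.3 The Structure of Densities with an Energy

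**Theorem 3.** *Let $p$ be real-analytic. The following are equivalent.*

1. *The field $r_\sigma$ is conservative for infinitely many $\sigma$ in some bounded interval.*
2. *The field $r_\sigma$ is conservative for every $\sigma>0$.*
3. *There is an orthogonal decomposition $\mathbb R^d=E_0\oplus\dots\oplus E_q$ with $p(x)=\prod_ip_i(x_{E_i})$. Each $p_i$ with $i\ge1$ is one-dimensional or spherically symmetric. The factor $p_0$ has finitely many rates, and its modes are gradients. We allow $E_0=\{0\}$ or $q=0$.*

With two rates the modes are combinations of $x$ and $\nabla\ell$, so they are automatically gradients. Theorem 2 thus shows that $p_0$ cannot be omitted in any dimension $d\ge2$. It can be omitted for two standard models of data.

**Corollary 4.** *Suppose that $p=\pi*\mathcal N(0,\tau I)$ with $\pi$ compactly supported and $\tau>0$, or that $\log p$ is a polynomial. If $p$ is an orthogonal product of one-dimensional and spherically symmetric densities, then $r_\sigma$ is conservative for every $\sigma$. Otherwise it has nonzero curl for all but finitely many $\sigma$ in each bounded interval.*

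For example, a blurred arc of a spiral, or a Parzen estimate built on three non-collinear points, gives an optimal RCAE that has no energy at any sufficiently small penalty.

### 3.4 Relation to Work on Conservativeness

Kamyshanska and Memisevic (2013) computed the energy of auto-encoders with tied weights. The closest earlier work is that of Im, Belghazi and Memisevic (2016). They give conditions on untied weights, and argue from the first-order expansion of Alain and Bengio that the optimum becomes locally conservative as the penalty tends to zero. Proposition 1 gives the rate of that convergence, and Theorem 3 describes when the curl actually vanishes. Curl has also been measured in trained diffusion models (Lam et al., 2026). There the population optimum is a gradient, whereas here the loss itself produces the curl.

Commutators of Hessians also arise in deciding whether the heat-flow transport map is optimal (Kim and Milman, 2012; Tanana, 2021). Product and radial densities are the easy cases of that problem too.

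### 3.5 Relation to the Renormalization Group

The $\varepsilon$-expansion is due to Wilson and Fisher (1972). Rigorous bifurcation from the Gaussian goes back to work on hierarchical models (Collet and Eckmann, 1978), and Felder (1987) constructed non-Gaussian solutions of (1) with one component. Our two modes correspond to two known odd perturbations of a fixed point, the external field and the shift of the field (see Wegner, 1974).

The equation $\mathcal Q(V)=V$ is the leading order of the multi-component expansion, and its cubic and simplex solutions are classical (see Osborn and Stergiou, 2018; Ben Alì Zinati, Codello and Gori, 2019). Theorem 2 turns every positive nondegenerate solution of this algebraic equation into a global solution of (1), without assuming radial symmetry.

Finally, (1) says that a multiple of $\sqrt p$ is a stationary solution of the logarithmic Schrödinger equation with a repulsive harmonic potential. Carles and Su (2022) studied its two isotropic Gaussian solutions. Theorem 2 gives positive solutions that are neither radial nor tensor products.

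## 4 Consequences for Metropolis-Hastings Sampling

The sampler of Alain and Bengio uses a symmetric Gaussian proposal. With exact integration along the segment from $x$ to $y$, it accepts with probability $\min(1,e^{W(x,y)})$, where

$$W(x,y)=\sigma^{-2}\int_{[x,y]}(r_\sigma(z)-z)\cdot dz .$$

Since $W$ is antisymmetric, detailed balance for a density $q$ means $q(y)=q(x)e^{W(x,y)}$ almost everywhere. This forces the circulation of $r_\sigma$ around every triangle to vanish. In the second case of Corollary 4, the ideal sampler is therefore reversible for no density at all, at every sufficiently small $\sigma$.

For the densities of Theorem 1, equation (2) shows that it is reversible for

$$q\propto p^{\kappa}\exp\!\big(-\tfrac12\kappa\sigma^2\lambda_1\lambda_2|x|^2\big).$$

Replacing $W$ by $W/\kappa+\frac12\sigma^2\lambda_1\lambda_2(|y|^2-|x|^2)$ makes it exact for $p$, however large the penalty.

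## 5 Conclusion

The contractive and denoising criteria agree to first order, but only the denoising criterion always yields an energy. For the contractive criterion, an energy at all penalties comes from independence, from spherical symmetry, or from a factor with finitely many rates. The simplest such factors are renormalization-group fixed points, and these are exactly the densities whose score is learned up to a scale and a term proportional to $x$.

Some questions remain. We have not listed the factors $p_0$ with three or more rates. In particular, we do not know whether one exists that is not itself a product of one-dimensional, spherically symmetric and two-rate densities. Theorem 3 also uses analyticity, and it does not describe the densities that have an energy at a single isolated penalty.

## References

- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR* 15, 2014. arXiv:1211.4246.
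- R. Ben Alì Zinati, A. Codello and G. Gori. Platonic field theories. arXiv:1902.05328, 2019.
- R. Carles and C. Su. Nonuniqueness and nonlinear instability of Gaussons under repulsive harmonic potential. *Comm. PDE* 47, 2022. arXiv:2107.10024.
- T. Cecil and P. Ryan. *Geometry of Hypersurfaces*. Springer, 2015.
- P. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.* 12, 1973.
- P. Collet and J.-P. Eckmann. *A Renormalization Group Analysis of the Hierarchical Model in Statistical Mechanics*. Springer, 1978.
- G. Felder. Renormalization group in the local potential approximation. *Comm. Math. Phys.* 111, 1987.
- D. J. Im, M. I. Belghazi and R. Memisevic. Conservativeness of untied auto-encoders. *AAAI*, 2016. arXiv:1506.07643.
- H. Kamyshanska and R. Memisevic. On autoencoder scoring. *ICML*, 2013.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
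- K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh and A. Doucet. Metropolis-adjusted diffusion models. arXiv:2605.09654, 2026.
- H. Osborn and A. Stergiou. Seeking fixed points in multiple coupling scalar theories in the $\varepsilon$ expansion. *JHEP*, 2018.
- J. Polchinski. Renormalization and effective Lagrangians. *Nucl. Phys. B* 231, 1984.
- H. Reckziegel. Completeness of curvature surfaces of an isometric immersion. *J. Differential Geom.* 14, 1979.
- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.* 23, 2021.
- J. L. Vázquez. A strong maximum principle for some quasilinear elliptic equations. *Appl. Math. Optim.* 12, 1984.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation* 23, 2011.
- F. Wegner. Some invariance properties of the renormalization group. *J. Phys. C* 7, 1974.
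- K. Wilson and M. Fisher. Critical exponents in 3.99 dimensions. *Phys. Rev. Lett.* 28, 1972.

## 6 Appendix

### 6.1 The Optimal Reconstruction

**Proof of Proposition 1.** Chernoff (1973) showed that if a Schrödinger operator with smooth potential is semibounded on $C_c^\infty(\mathbb R^d)$, then all its powers are essentially self-adjoint there. Multiplication by $\sqrt p$ turns $-L$ into such an operator. Hence $C_c^\infty$ is a core for every polynomial in the self-adjoint closure of $L$ on $L^2(p)$. This closure is nonpositive, and its kernel consists of the constants.

(a) The loss is strictly convex and coercive on $H^1(p)$. Its Euler-Lagrange equation, derived by Alain and Bengio, is $r-\sigma^2Lr=x$. The minimizer is therefore smooth and equals the resolvent applied to $x$. For a test field $\chi$,

$$(1-\sigma^2L)^{-1}\chi=\sum_{k\le n}\sigma^{2k}L^k\chi+\sigma^{2n+2}(1-\sigma^2L)^{-1}L^{n+1}\chi .$$

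Pair this with $x$ in $L^2(p)$, integrate by parts, and use that the resolvent has norm at most one.

(b) We have $\partial_jLu_i=L\partial_ju_i+\sum_k\partial_ku_i\,H_{kj}$ and $L\partial_i\ell=\partial_ig$. So the first three terms of the expansion are gradients, and the fourth has Jacobian $LG+GH$.

(c) The coordinates of $x$ are orthogonal to $Q(L)C_c^\infty$. By the core property they lie in the kernel of the self-adjoint operator $Q(L)$, which is a finite sum of eigenspaces. The eigenvalue zero does not contribute, because $p$ is centered. ∎

### 6.2 Exact Scores

**Proof of Theorem 1.** Assume 1. Applying $1-\sigma^2L$ gives $Q(L)x=-c$, where

$$Q(t)=(1-\sigma^2t)(\alpha+\beta t)-1 .$$

This polynomial has degree at most two, and it is nonzero since $Q(\sigma^{-2})=-1$. Proposition 1(c), applied to $tQ(t)$, gives 2. If $\alpha=1$, then $Q(0)=0$. In that case there is only one rate, and $p$ is an isotropic Gaussian.

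Assume 2. If there is only one rate, choose any $\lambda_2>\lambda_1$. We have $r_\sigma=\sum_j u_j/(1+\sigma^2\lambda_j)$ and $s=-\sum_j\lambda_ju_j$. Comparing the coefficients of each mode gives (2), and hence 1.

Finally, put $\ell=-|x|^2/2-U+\text{const}$. Then

$$(L+1)(L+a-1)x=\nabla\Big[g+a\ell+\tfrac{a-1}2|x|^2\Big]=-\nabla\Big[\Delta U-x\cdot\nabla U+aU-\tfrac12|\nabla U|^2\Big].$$

So 3 implies 2, by Proposition 1(c). Conversely, given 2, dilate so that $\lambda_1=1$ and take $a=1+\lambda_2$. The last bracket is then constant, and adding a constant to $U$ makes it zero. ∎

### 6.3 Construction of Fixed Points

**Proof of Theorem 2.** Let $\gamma$ be the standard Gaussian measure and $L_0=\Delta-x\cdot\nabla$. With $\psi=e^{-U/2}$, equation (1) becomes $L_0\psi+a\psi\log\psi=0$. We solve a truncated version, show that the truncation is inactive, and then give the examples.

*(Part 1: the truncated equation.)* Let $F(t)=t\log t$ on $(0,2]$, extended by $0$ to the left and by $2\log2$ to the right. Put $R(t)=F(1-t)+t$. Then $R(t)/t^2\to\frac12$ as $t\to0$, and $|R(t)|\le C\min(t^2,|t|)$ for all $t$. For $a=n+\varepsilon$ and $\psi=1-\varepsilon w$, the equation $L_0\psi+aF(\psi)=0$ reads

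$$(L_0+n)w=\varepsilon N_\varepsilon(w),\qquad N_\varepsilon(w)=-w+a\varepsilon^{-2}R(\varepsilon w). \tag{3}$$

Set $N_0(w)=-w+\frac n2w^2$.

We work with $\Gamma$-invariant functions in $L^2(\gamma)$. Let $\mathcal K$ be the kernel of $L_0+n$, and $\Pi$ the orthogonal projection onto it. The map $e^{-\Delta/2}$ identifies invariant forms of degree $n$ with $\mathcal K$. Under this identification, the product formula for Hermite polynomials turns $k\mapsto\Pi(k^2)$ into $\mathcal Q$. Hence $k_0=\frac2ne^{-\Delta/2}V$ is a zero of $k\mapsto\Pi N_0(k)$, and the derivative $A$ of this map at $k_0$ is invertible.

Write $w=k+\varepsilon z$ with $k\in\mathcal K$ and $z\perp\mathcal K$. Solutions of (3) are fixed points of

$$\mathcal T_\varepsilon(k,z)=\Big(k-A^{-1}\Pi N_\varepsilon(w),\ (L_0+n)^{-1}(1-\Pi)N_\varepsilon(w)\Big).$$

Treating the cases $|\varepsilon z|\le|k|$ and $|\varepsilon z|>|k|$ separately gives, for $0\le\varepsilon\le1$, the pointwise bound

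$$|N_\varepsilon(k+\varepsilon z)|\le C(1+k^2+|z|).$$

By dominated convergence, $(\varepsilon,k,z)\mapsto N_\varepsilon(k+\varepsilon z)$ is continuous from $[0,1]\times\mathcal K\times L^2(\gamma)$ to $L^2(\gamma)$. Also, $(L_0+n)^{-1}$ is bounded from $\mathcal K^\perp$ to $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$.

Choose $\delta>0$ so small that $k_0$ is the only zero of $\Pi N_0$ in the ball $\|k-k_0\|\le\delta$, and that the first component of $\mathcal T_0$ maps this ball into the concentric ball of radius $\delta/2$. The second component of $\mathcal T_0$ does not depend on $z$. Choose $M$ so that its $H^1$ norm is at most $M-1$ on this ball. The set

$$\{(k,z):\ \|k-k_0\|\le\delta,\ z\perp\mathcal K,\ \|z\|_{H^1(\gamma)}\le M\}$$

is convex, and compact in the $L^2$ topology. By uniform continuity, $\mathcal T_\varepsilon$ maps it into itself for small $\varepsilon$. Schauder's theorem gives a solution $w_\varepsilon$ of (3).

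Every limit point of $k_\varepsilon$ is a zero of $\Pi N_0$, so $w_\varepsilon\to k_0$ in $L^2(\gamma)$. Since $|L_0w_\varepsilon|\le C|w_\varepsilon|$, interior elliptic estimates bound $w_\varepsilon$ in $C^1$ on compact sets. The convergence is therefore locally uniform.

*(Part 2: removing the truncation.)* Testing the equation against the negative part of $\psi$ gives $\int|\nabla\psi_-|^2d\gamma=0$. Since $\psi(0)>0$ for small $\varepsilon$, we get $\psi\ge0$.

Because $V>0$, we can fix $\rho$ such that $k_0>0$ on the sphere $|x|=\rho$ and $\rho^2/4-d/2>2(n+1)$. For small $\varepsilon$, we then have $\psi<1$ on this sphere and $\psi\le2$ inside it. The function $f=(\psi-1)_+\mathbf 1_{|x|>\rho}$ lies in $H^1(\gamma)$. Test against $f$ and use $F(t)\le2(t-1)$ for $t\ge1$:

$$\int\Big(\frac{|x|^2}4-\frac d2\Big)f^2\,d\gamma\le\int|\nabla f|^2d\gamma=a\int F(\psi)f\,d\gamma\le2a\int f^2d\gamma .$$

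The first inequality comes from expanding $\int|\nabla f-xf/2|^2d\gamma\ge0$. It follows that $f=0$, so $0\le\psi\le2$ everywhere.

On each ball, $\phi=\psi e^{-|x|^2/4}$ satisfies $\Delta\phi\le b(\phi)$ with $b(t)=Ct(1+|\log t|)$. The maximum principle of Vázquez (1984) says that such a nonnegative function is positive or identically zero, provided that $b$ is continuous and nondecreasing, $b(0)=0$, and $\int_0^1(tb(t))^{-1/2}dt=\infty$. These conditions hold, so $\psi>0$. By elliptic regularity $\psi$ is analytic, and $U_\varepsilon=-2\log\psi$ has the stated properties. The density proportional to $\psi^2\gamma$ is even and has all moments, so Theorem 1 applies.

*(Part 3: the examples.)* In each case the invariant forms make up a plane with coordinates $(\alpha,\beta)$. By homogeneity, $\mathcal Q'(V)$ has the eigenvalue $2$ at a nonzero fixed point. Nondegeneracy thus means that its trace is not $3$.

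For $d=3$ or $d\ge5$, take the signed permutations and $V=\alpha|x|^4+\beta\sum x_i^4$. Then $\nabla^2V=4\alpha|x|^2I+8\alpha xx^T+12\beta\,\mathrm{diag}(x_i^2)$, and

$$\mathcal Q(\alpha,\beta)=\big(8(d+8)\alpha^2+48\alpha\beta,\ 96\alpha\beta+72\beta^2\big).$$

The point $\alpha=\frac1{24d}$, $\beta=\frac{d-4}{72d}$ is fixed, with trace $\frac{10d-4}{3d}\ne3$. The form is positive, including for $d=3$, where $\alpha=-3\beta$.

For $d=4$, use the same expression on the hyperplane $\sum x_i=0$ in $\mathbb R^5$, with the group generated by permutations and $-I$. Projecting the Hessian onto the hyperplane gives

$$\mathcal Q(\alpha,\beta)=\big(96\alpha^2+\tfrac{192}5\alpha\beta+\tfrac{72}{25}\beta^2,\ 96\alpha\beta+\tfrac{216}5\beta^2\big).$$

The point $(\frac3{504},\frac5{504})$ is fixed, with trace $\frac{62}{21}$.

For $d=2$, take the symmetry group of the hexagon, $n=8$, and $V=\alpha z^4\bar z^4+\beta(z^7\bar z+z\bar z^7)$ with $z=x_1+ix_2$. From $\|\nabla^4V\|^2=16\sum_j\binom4j|\partial_z^j\partial_{\bar z}^{4-j}V|^2$ we get

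$$\mathcal Q(\alpha,\beta)=\big(132864\,\alpha^2+1176000\,\beta^2,\ 134400\,\alpha\beta\big).$$

The point $\alpha=1/134400$, $\beta=\alpha\sqrt{8/6125}$ is fixed, with trace $\frac{521}{175}$. The form is positive because $2\beta<\alpha$.

None of these forms is radial, since $\beta\neq0$. None is a sum over an orthogonal splitting. For the quartics, orthonormal vectors $e,f$ taken from the two summands would give

$$0=\nabla^2V(e)[f,f]=4\alpha+12\beta\sum_i e_i^2f_i^2 .$$

This is impossible when $\beta>0$. For $d=3$ it requires $\sum e_i^2f_i^2=1$, which orthonormal vectors cannot satisfy. For $d=2$, a positive form $c_1y_1^8+c_2y_2^8$ contains the angular frequency $8$, and $V$ does not.

If $U_\varepsilon$ were radial or split along a sequence $\varepsilon\to0$, the same would hold for $k_0$, by compactness of the set of splittings. It would then hold for the leading form $\frac2nV$, a contradiction. ∎

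### 6.4 Structure of Conservative Solutions

The following lemma is the main step.

**Lemma 5.** *Let $p$ be analytic, and suppose that every $L^kx$ is a gradient. If $p$ has no one-dimensional or spherically symmetric orthogonal factor (possibly $p$ itself), then the fields $L^kx$ span a finite-dimensional space.*

**Proof.** Let $\mathcal S$ be the span of their Jacobians. It suffices to show that $\dim\mathcal S<\infty$.

Each $S\in\mathcal S$ is an analytic Hessian, so $T=\nabla S$ and $\nabla T$ are totally symmetric. By Proposition 1(b), $LS+SH\in\mathcal S$. Its symmetry gives $[S,H]=0$. Applying this conclusion to $LS+SH$ as well, we obtain

$$[S,H]=[LS,H]=0\qquad\text{for all }S\in\mathcal S. \tag{4}$$

Fix a small ball $\mathcal O$ on which $H$ has its largest number of distinct eigenvalues. The eigenvalues and eigenspaces are analytic there. There are at least two eigenspaces, since otherwise $d=1$ or $p$ is an isotropic Gaussian.

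*(Part 1: identities along an eigenspace.)* Fix a field of eigenspaces $E$, with eigenvalue $h$. Let $X,Y$ denote sections of $E$, and $Z,W,W'$ sections of $E^\perp$. By (4), $S$ has two blocks, $S_E$ and $S_\perp$. Let $T_\perp$ be the restriction of $T$ to $E^\perp$. We write $\mathrm{lin}(\cdots)$ for a pointwise linear expression in the listed tensors, with smooth coefficients that do not depend on the choice of $S$.

Differentiating $S(X,Z)=0$ in any direction $v$ gives

$$T(v,X,Z)=-S(\nabla_vX,Z)-S(X,\nabla_vZ). \tag{5}$$

So every component of $T$ with at least one argument in $E^\perp$ is $\mathrm{lin}(S,T_\perp)$. Consequently

$$\nabla_XS_\perp=\mathrm{lin}(S),\qquad\nabla_XT_\perp=\mathrm{lin}(S,T_\perp). \tag{6}$$

For the second identity, write $(\nabla_XT)(W',W,Z)=(\nabla_{W'}T)(W,X,Z)$ and differentiate (5), with $v=W$, along $W'$. Every component of $T$ that appears has an argument in $E^\perp$.

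Next apply $L$ to $S(X,Z)=0$. Since $(LS)(X,Z)=0$, for any orthonormal basis $(e_i)$ we get

$$\sum_i\big[T(e_i,\nabla_{e_i}X,Z)+T(e_i,X,\nabla_{e_i}Z)\big]=\mathrm{lin}(S).$$

Isolating the components with all arguments in $E$ gives, for an orthonormal frame $(X_i)$ of $E$,

$$\sum_{i,j}\langle\nabla_{X_i}X_j,Z\rangle\,T(X_i,X_j,X)=\mathrm{lin}(S,T_\perp). \tag{7}$$

Finally, $(\nabla_YH)X=(\nabla_XH)Y$ reads $Y(h)X-X(h)Y=(H-h)[Y,X]$. The left side lies in $E$ and the right side in $E^\perp$, so both vanish. Thus $E$ is integrable, and $h$ is constant on its leaves when $\dim E\ge2$.

*(Part 2: reduction to leaves.)* Call $E$ *rigid at* $x_0$ if the restrictions of the blocks $S_E$ to the leaf through $x_0$, taken as germs at $x_0$, span a finite-dimensional space.

Suppose that $S\ne0$ and that, for every $E$, the block $S_E$ vanishes on the leaf through $x_0$. The first nonzero Taylor term of $S$ at $x_0$ is $\nabla^2P$ for a homogeneous polynomial $P$. It commutes with $H(x_0)$, so $P=\sum_EP_E$, where $P_E$ depends only on the coordinates in $E(x_0)$. Expanding $S_E$ along curves in its leaf gives $\nabla^2P_E=0$ for each $E$, a contradiction.

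Restriction to the leaves is therefore injective on $\mathcal S$. It remains to show that each $E$ is rigid on a dense open subset of $\mathcal O$, since then all of them are rigid at a common point.

*(Part 3: simple eigenvalues.)* Let $E$ be spanned by a unit field $e$. Put $\mu=S(e,e)$ and $Bv=\nabla_ve$, so that $B^Te=0$. Equation (5) becomes

$$T(v,e,Z)=\langle(\mu-S)Bv,Z\rangle .$$

In each of the following three cases, (6) closes into a finite linear system of ordinary differential equations along the leaf that determines $\mu$. This gives rigidity.

- Suppose $Be\not\equiv0$. Where $Be\neq0$, (7) gives $\nabla_e\mu=T(e,e,e)=\mathrm{lin}(S,T_\perp)$.
- Suppose $Be\equiv0$ but $B\not\equiv B^T$. Where $B\ne B^T$, the symmetry of $T(W,e,Z)$ in $W$ and $Z$ gives $\mu=\mathrm{lin}(S_\perp)$.
- Suppose $B\equiv B^T$, but $Le$ is not everywhere parallel to $e$. Now $\nabla_Z\mu=T(e,e,Z)=0$, so $B\nabla\mu=0$. Applying $L$ to $Se=\mu e$ gives
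$$\mu\langle Le,Z\rangle=2\sum_iT(e_i,Be_i,Z)+S(Le,Z)=\mathrm{lin}(S_\perp,T_\perp).$$
Where $Le$ is not parallel to $e$, we get $\mu=\mathrm{lin}(S_\perp,T_\perp)$.

By analyticity, the set of points concerned is dense and open in each case.

In the remaining case, $e=\nabla\rho$ for a function with $|\nabla\rho|=1$, and $Le=\nabla\Delta\rho+Bs$ is parallel to $e$ throughout $\mathcal O$. We show that $p$ then has a forbidden factor.

Let $M$ be a small connected piece of a level set of $\rho$, with shape operator $B_0$. Along the normal lines $y+te(y)$, $y\in M$, we have $B=B_0(1+tB_0)^{-1}$. The component $s_\perp$ of the score orthogonal to $e$ is constant along these lines, because $\nabla_es=he$. The tangential part of the condition on $Le$ is therefore

$$\nabla_M\operatorname{tr}\big[B_0(1+tB_0)^{-1}\big]+B_0s_\perp(y)=0\qquad\text{for all small }t .$$

The coefficients of $t,t^2,\dots$ show that $\operatorname{tr}B_0^j$ is constant on $M$ for every $j\ge2$. These power sums determine the nonzero eigenvalues with their multiplicities. So $M$ has constant principal curvatures, and setting $t=0$ gives $B_0s_\perp=0$.

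By the theorem of Levi-Civita and Segre (see Cecil and Ryan, 2015), a connected Euclidean hypersurface with constant principal curvatures is an open part of a hyperplane or of a round $S^{j-1}\times\mathbb R^{d-j}$, with $2\le j\le d$.

For a hyperplane, $e$ is a constant eigenvector of $H$. Then $\partial_e\partial_v\ell=0$ for $v\perp e$, and $p$ has a one-dimensional factor.

Otherwise $e=\pm x'/|x'|$ in suitable coordinates $(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$. The condition $Bs=0$ says that $\ell$ depends only on $|x'|$ and $x''$. The condition $He=he$ says that $\partial_{|x'|}\nabla_{x''}\ell=0$. So $p$ has a spherically symmetric factor. In both cases the identities extend to $\mathbb R^d$ by analyticity, contrary to the hypothesis.

*(Part 4: the leaves of a multiple eigenvalue.)* Let $k=\dim E\ge2$. We show that the leaves extend to whole spheres or planes. This is a Hessian analogue of the completeness theorem of Reckziegel (1979).

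The quantities $h$, $c=s-hx$ and $c_0=\ell-\frac h2|x|^2-c\cdot x$ are constant on leaves. Let $t=(t_1,\dots,t_{d-k})$ be local analytic coordinates on the space of leaves, and put

$$\Phi(t,x)=\tfrac12h(t)|x|^2+c(t)\cdot x+c_0(t),\qquad\Phi_i=\partial\Phi/\partial t_i .$$

At $t=t(x)$ we have $\ell=\Phi$ and $s=\nabla_x\Phi$. Differentiating these two identities gives $\Phi_i=0$ and $H-h=\sum_i\nabla_x\Phi_i\otimes\nabla t_i$. Since $H-h$ has rank $d-k$, the vectors $\nabla_x\Phi_i$ are independent there.

The leaf is thus an open part of $\Sigma_t=\{x:\Phi_i(t,x)=0\text{ for all }i\}$. After a linear recombination, at most one $\Phi_i$ is not affine in $x$. So $\Sigma_t$ is a round $k$-sphere if $dh(t)\neq0$, and a $k$-plane otherwise. In both cases the $\nabla_x\Phi_i$ are independent on all of $\Sigma_t$.

It follows that $\mathcal M=\{(t,x):x\in\Sigma_t\}$ is a connected analytic $d$-manifold. The identity $s(x)=h(t)x+c(t)$ holds on an open part of $\mathcal M$, hence on all of it. For a tangent vector $(\dot t,\dot x)$ it gives

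$$(H(x)-h(t))\,\dot x=\sum_i\dot t_i\,\nabla_x\Phi_i .$$

So $\dot x=0$ forces $\dot t=0$, and the projection $\mathcal M\to\mathbb R^d$ is a local diffeomorphism. Also $\ker(H-h)=T_x\Sigma_t$ at every point of $\mathcal M$. The field $E$ therefore extends analytically near each point of $\Sigma_t$, and (5)–(7) hold there.

*(Part 5: spherical leaves.)* Suppose that $h$ is not constant. Through each point of a dense open set passes a sphere $\Sigma=\Sigma_t$. On it, $\langle\nabla_{X_i}X_j,Z\rangle=\delta_{ij}\langle\nu,Z\rangle$, where $\nu\ne0$ is the mean curvature vector.

The covariant derivative of $S_E$ on $\Sigma$ is the restriction of $T$ to $E$. It is totally symmetric, and by (7) its trace is $\mathrm{lin}(S,T_\perp)$. Together with (6), these two conditions form a first-order linear system on $\Sigma$ for the triple $(S_E,S_\perp,T_\perp)$.

The symbol of this system is injective. Indeed, if $\xi\ne0$ is real and $\xi\otimes A$ is totally symmetric, then $A$ is a multiple of $\xi\otimes\xi$, and a vanishing trace forces $A=0$. On the compact manifold $\Sigma$, the elliptic estimate bounds the $H^1$ norm of the triple by its $L^2$ norm. By Rellich's theorem the triples span a finite-dimensional space, so $E$ is rigid.

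*(Part 6: flat leaves.)* Suppose that $h$ is constant. The leaves are planes, and the orthogonal projection $P_\perp$ onto $E^\perp$ depends only on $t$. Define $B_X:E^\perp\to E^\perp$ by $B_XW=P_\perp\nabla_WX$. This is tensorial in $X$, and (5) gives

$$T(Y,X,Z)=0,\qquad T(W,X,Z)=\langle(B_{SX}-SB_X)W,Z\rangle . \tag{8}$$

Take $X$ depending only on $t$. For every real $\theta$, the map $(t,x)\mapsto(t,x+\theta X(t))$ is a diffeomorphism of $\mathcal M$. By Part 4, $x\mapsto x+\theta X(t(x))$ is then a local diffeomorphism, so $1+\theta B_X$ is invertible. Hence $B_X$ has no nonzero real eigenvalue, and it vanishes whenever it is symmetric.

The linear maps $X\mapsto B_X$ and $X\mapsto B_X-B_X^T$ thus have the same kernel. On the dense open set where their rank is maximal, $B_X=\mathrm{lin}(B_X-B_X^T)$. The symmetry of (8) in $W$ and $Z$ then gives $B_{SX}=\mathrm{lin}(S_\perp)$. Therefore

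$$T(X,W,Z)=\mathrm{lin}(S_\perp),\qquad\nabla_XS_\perp=\mathrm{lin}(S_\perp). \tag{9}$$

Fix $x_0$ in this set, with local leaf $\Sigma$ and leaf coordinate $t_0$. Let

$$K_j=\{v\in\mathbb R^d:\ P_\perp(t)v=O(|t-t_0|^{j+1})\}.$$

These subspaces decrease with $j$. By analyticity, a nonzero vector in all of them would be a constant eigenvector of $H$, giving a one-dimensional factor. So $K_j=\{0\}$ for some $j$.

The condition $S_\perp=O(|x-x_0|^{j+1})$ defines a subspace of $\mathcal S$ of finite codimension. Take $S$ in it. Integrating (9) along the leaves from a transversal through $x_0$ gives $S_\perp=O(|t-t_0|^{j+1})$ near $x_0$. Hence $T_\perp=O(|t-t_0|^j)$. With (8) and (9), this gives $\nabla_ZS=O(|t-t_0|^j)$.

Let $y\in\Sigma$ be near $x_0$. Lift any ray $t_0+\theta\omega$ to a curve $y(\theta)$ that starts at $y$ and is tangent to $E^\perp$. Then

$$S(y(\theta))=S(y)+O(\theta^{j+1}),\qquad P_\perp(t_0+\theta\omega)\,S(y(\theta))=O(\theta^{j+1}).$$

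Since $\omega$ is arbitrary, the range of $S(y)$ lies in $K_j=\{0\}$. A subspace of finite codimension thus vanishes on $\Sigma$ near $x_0$, and $E$ is rigid at $x_0$. ∎

**Proof of Theorem 3.** Clearly 2 implies 1.

Assume 1. A smooth field is a gradient exactly when it is orthogonal in $L^2(p)$ to every test field $\chi$ with $\operatorname{div}(p\chi)=0$. For such a $\chi$, the function $\sigma\mapsto\langle r_\sigma,\chi\rangle$ is analytic on $(0,\infty)$. Its zeros accumulate at a point of $[0,\infty)$, so it vanishes along a sequence tending to $0$. By Proposition 1(a), every $L^kx$ is a gradient.

This property passes to orthogonal factors, because $L^kx$ is computed factor by factor. Remove one-dimensional and spherically symmetric factors for as long as possible. By Lemma 5 and Proposition 1(c), any remaining factor has finitely many rates. Its modes are linear combinations of its fields $L^kx$, so they are gradients. This is 3.

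Assume 3. The resolvent also acts factor by factor. In one dimension every field is a gradient. For a spherically symmetric factor, uniqueness makes $r_\sigma$ commute with the orthogonal group, so it has the form $f(|x|)x$ and is a gradient. For $p_0$, it equals $\sum_ju_j/(1+\sigma^2\lambda_j)$. This gives 2. ∎

### 6.5 Blurred Data and Polynomial Energies

**Proof of Corollary 4.** Both classes consist of analytic densities and are closed under taking orthogonal factors. By Theorem 3, it suffices to show that a member with finitely many rates is Gaussian, since a Gaussian is a product of one-dimensional factors.

Let $p=\pi*\mathcal N(0,I)$ after a dilation, with $\pi$ centered. The posterior mean

$$b(x)=x+s(x)=\frac{\int z\,e^{x\cdot z-|z|^2/2}\,\pi(dz)}{\int e^{x\cdot z-|z|^2/2}\,\pi(dz)}$$

is bounded and Lipschitz. Let $P_t=e^{tL}$ be the semigroup of $dX_t=(b(X_t)-X_t)\,dt+\sqrt2\,dW_t$. With finitely many rates, $b$ is a combination of the modes. Hence

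$$\prod_j\big(P_1-e^{-\lambda_j}\big)\,b=0,$$

and by continuity this holds at every point.

Let $z_0$ be a point of largest norm in the support of $\pi$, and suppose that $z_0\neq0$. It is the unique maximizer of $z\cdot z_0$ on the support. So $b(Rz_0+y)\to z_0$ as $R\to\infty$, uniformly for bounded $y$. Started from $Rz_0$, the diffusion satisfies $X_t=e^{-t}Rz_0+O(1)$ almost surely, uniformly in $R$. By dominated convergence, $P_tb(Rz_0)\to z_0$ for each $t\ge0$. The displayed identity then gives $\prod_j(1-e^{-\lambda_j})\,z_0=0$, a contradiction. So $\pi$ is a point mass.

Now let $\ell$ be a polynomial of degree $n>2$, with leading form $V$. The part of $L^kx$ of degree $1+k(n-2)$ is $(\nabla V\cdot\nabla)^kx$. Take the ray through a maximizer of $|V|$ on the unit sphere. On it, $\nabla V\cdot\nabla$ restricts to $c\,t^{n-1}\partial_t$ with $c\neq0$, so this part is nonzero. The degrees of the $L^kx$ are therefore unbounded, and $p$ does not have finitely many rates. ∎
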